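# Distributed Multi-Agent Bandits Over Correlated Random Networks: A Spectral Speed Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

In heterogeneous multi-agent bandits over Erdős–Rényi networks, each edge of a base graph $\mathcal G$ on $N$ agents is active with probability $p$, independently across edges and rounds. The expected communication cost depends only on the marginal $p$. We ask how much regret can be saved by correlating the links while keeping this marginal fixed.

Our main result covers links driven by an arbitrary reversible Markov chain, possibly hidden. On every base graph and for every such chain, every policy has worst-case regret $\Omega(\Psi/p)$, where $\Psi$ is the sum of the reciprocals of the nonzero Laplacian eigenvalues of $\mathcal G$. Conversely, on every base graph some reversible chain attains this bound up to a factor $O(\log N)$ and terms that do not involve $p$. The lower bound rests on a speed limit: in a reversible environment, the expected delay between two agents is at least their effective resistance divided by $2p$. The constant is sharp.

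We also treat the two neighboring classes. If rounds are independent, correlation among edges gains at most a factor $\mathrm e/(\mathrm e-1)$ in any expected delay. If all stationary processes are allowed, local edge connectivities take the place of the spectrum.

## 1 Introduction

In the heterogeneous multi-agent multi-armed bandit (MA-MAB) problem, agents observe local rewards but are judged by the average reward over all agents. An agent cannot find the best arm on its own. The regret therefore has a statistical part, as in a centralized bandit, and a network part, paid while information travels.

Liu, Qiu, Yang and Xu (2025) study this problem over Erdős–Rényi (E-R) networks on a general base graph. For $K$ arms, gaps $\Delta_k$ and horizon $T$, they obtain the bound
$$O\Big(\sum_{k:\Delta_k>0}\frac{\log T}{\Delta_k}+\frac{N^2\log T}{p\,\lambda_{N-1}}+\frac{KN^2\log (NT)}{p}\Big),$$
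where $\lambda_{N-1}$ is the algebraic connectivity of $\mathcal G$. They read the dependence on $p$ as a trade-off between regret and communication, and leave a lower bound on the network part open.

Their displayed assumption on the network records only the marginal $p$. Independence is imposed in the surrounding text. The expected number of messages and the mean gossip matrix also depend only on the marginal, so there is a large family of networks with the same $\mathcal G$, the same $p$ and the same cost. Many natural members of this family are reversible: two-state bursty channels, contacts between independent random walkers, and Glauber-type medium access. This leads to our question:

*Among all random networks with base graph $\mathcal G$ and link probability $p$, how small can the regret be, and how far from the best is the Erdős–Rényi network?*

**Contribution.** We determine the best coefficient of $1/p$, up to at most one logarithm, for three nested classes of link processes and every base graph.

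1. For **reversible** links, it lies between $\Omega(\Psi)$ and $O(\Psi\log N)$, where $\Psi=\sum_{m<N}1/\lambda_m$ (Theorems 5.3 and 5.6). The lower bound needs no independence and no mixing assumption.
2. For **memoryless** links, the E-R network is optimal up to the sharp factor $\mathrm e/(\mathrm e-1)$ in every expected delay, and up to $O(\log N)$ in regret (Theorem 5.8).
3. For **unrestricted** stationary links, it is given up to constants by a sum of reciprocal edge connectivities (Theorem 5.9).

The classes are polynomially separated. On the grid, reversible memory saves a factor of nearly $\sqrt N$ over the E-R network. On the cycle it saves at most a constant factor, while irreversible links save a factor of order $N$.

## 2 Related Works

**Distributed multi-agent multi-armed bandit.** Gossip-based upper bounds are due to Martínez-Rubio et al. (2019) for homogeneous rewards, Zhu et al. (2021) for heterogeneous rewards, and Xu and Klabjan (2023) and Liu et al. (2025) for random graphs. For adversarial losses on a fixed network, Yi and Vojnović (2023) and Qiu et al. (2026) prove spectral-gap lower bounds using particular families of graphs. Our lower bound holds on each graph and involves the whole spectrum.

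**Information spreading in random environments.** The closest earlier result is by Lyons, Pemantle and Peres (1999). They show that the expected first-passage time with independent exponential edge weights is at least the effective resistance. Theorem 5.4 replaces independence, both across edges and across time, by reversibility alone. We know of no earlier bound of this generality. Work on Markovian evolving graphs, such as Clementi et al. (2015), bounds flooding times from above under mixing and weak-dependence conditions.

Giakkoupis et al. (2016) show that asynchronous push–pull is never much slower than synchronous push–pull, a precedent for Theorem 5.8. The first part of that theorem combines the correlation gap for coverage functions (Agrawal et al., 2012) with the hitting-time martingale used by Aldous (2016).

**Techniques.** The proof of Theorem 5.4 builds on the classical fact that balayage decreases energy. Lemma 5.5 uses the radial localization of Lee, Oveis Gharan and Trevisan (2014). Lemma 5.2 uses the duality behind random tree approximations (Alon et al., 1995; Räcke, 2008), with nets chosen as in majorizing-measure arguments. Lemma A.2 uses random sets of dyadic densities, as in Bourgain (1985).

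## 3 Setting and Notations

**General Notations.** The base graph $\mathcal G=(\mathcal V,\mathcal E)$ is simple and connected, with $\mathcal V=[N]$ and $N\ge2$. Its Laplacian $L$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_{N-1}>\lambda_N=0$ and pseudoinverse $L^+$. We set
$$\Psi=\operatorname{tr}L^+=\sum_{m=1}^{N-1}\frac1{\lambda_m}.$$
For $\phi:\mathcal V\to\mathbb R$, let $\mathcal D(\phi)=\sum_{xy\in\mathcal E}(\phi(x)-\phi(y))^2$. The effective resistance between a nonempty set $S$ and a vertex $i\notin S$ is defined by
$$1/R(S,i)=\min\{\mathcal D(\phi):\ \phi|_S=0,\ \phi(i)=1\}.$$
The minimizer takes values in $[0,1]$. We put $R(S,i)=0$ for $i\in S$. We use the standard facts $R(S,i)\le\operatorname{diam}(\mathcal G)$ and $\sum_{i,j}R(i,j)=2N\Psi$. All implicit constants are universal.

**Multi-Agent Multi-armed Bandit.** There are $K\ge2$ arms and $T\ge 2$ rounds. In round $t$, agent $i$ pulls an arm $A_i(t)$ and observes an independent reward in $[0,1]$ with mean $\mu_{i,A_i(t)}$. Agents then exchange messages of arbitrary size over the active edges $\mathcal E_t\subseteq\mathcal E$. Information travels one hop per round. With $\mu_k=\frac1N\sum_j\mu_{j,k}$ and $\Delta_k=\max_{k'}\mu_{k'}-\mu_k$, the regret of a policy $\pi$ is
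$$\operatorname{Reg}_T(\pi)=\mathbb E\sum_{i\in[N]}\sum_{t=1}^T\Delta_{A_i(t)}.$$

**Assumption 3.1 (Link Process).** The sequence $(\mathcal E_t)_{t\ge1}$ is stationary and independent of the rewards and of the agents' randomness. It satisfies $\mathbb P(e\in\mathcal E_t)=p\in(0,1]$ for every $e\in\mathcal E$.

**Definition 3.2 (Memoryless and Reversible Links).** A link process is *memoryless* if the sets $\mathcal E_t$ are i.i.d. It is *reversible* if $\mathcal E_t$ is a fixed function of $\omega_t$, where $(\omega_t)$ is a stationary reversible Markov chain on an arbitrary state space.

The E-R process is the memoryless process with independent edges. Every memoryless process is reversible.

A message held by a set $S_0=S$ spreads as follows: $S_t$ consists of $S_{t-1}$ and its neighbors in $\mathcal E_t$. The *delay* is $d(S,i)=\min\{t\ge0:i\in S_t\}$. We write $d(j,i)$ when $S=\{j\}$.

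**Definition 3.3 (Network Cost).** An instance is *noiseless* if all its rewards are deterministic. The network cost of a link process $\mathbb L$ is
$$\operatorname{Net}(\mathbb L)=\sup_T\ \inf_\pi\ \sup_{\text{noiseless instances}}\operatorname{Reg}_T(\pi).$$

## 4 Algorithm: Rooted Successive Elimination

To turn delay bounds into regret bounds for noisy rewards, we use a variant of successive elimination (Even-Dar et al., 2006). A root agent makes all eliminations. At accuracy $\epsilon$ it waits for only a $1-\epsilon$ fraction of the agents, so the regret depends on the average delay rather than the largest one.

Let $\epsilon_r=2^{-r}$ and $n_r=\lceil\log(NKT)/(N\epsilon_r^2)\rceil$ for $r\ge1$.

**Algorithm 1: Rooted Successive Elimination (RSE), with root $o$**

1. Set $\mathcal S_1=[K]$. In every round, each agent forwards all arm sets and reports it knows.
2. Each agent $j$ cycles through the arms of the latest set $\mathcal S_r$ it knows. After its first $n_r$ full cycles, it issues a phase-$r$ report containing the averages $\hat\mu^r_{j,k}$ of those samples.
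3. Once the root holds phase-$r$ reports from a set $M_r$ of at least $(1-\epsilon_r)N$ agents, it computes $z_k=\frac1N\sum_{j\in M_r}\hat\mu^r_{j,k}$ and issues
$$\mathcal S_{r+1}=\Big\{k\in\mathcal S_r:\ z_k\ge\max_{k'\in\mathcal S_r}z_{k'}-3\epsilon_r\Big\}.$$

## 5 Regret Analyses

We first bound the regret for reversible links from above and below, then treat the other two classes. All proofs are in Appendix B.

### 5.1 Upper Bound

**Lemma 5.1.** Suppose that the sets $\mathcal E_t$ are i.i.d. conditionally on a random variable drawn before round one. Then
$$\operatorname{Reg}_T(\mathrm{RSE})=O\Big(\sum_{k:\Delta_k>0}\frac{\log(NKT)}{\Delta_k}+NK+\sum_i\mathbb E\big[d(o,i)+d(i,o)\big]\Big).$$

Resistance is small when there are many parallel routes, but a message follows a single route. The next lemma concentrates the capacity of the parallel routes on one random tree.

**Lemma 5.2.** For every $o\in\mathcal V$ there is a random vector $w\in[0,\infty)^{\mathcal E}$, taking finitely many values, such that $\mathbb Ew_e\le1$ for all $e$. Each value is supported on a spanning tree, and for every $v$ the tree path from $v$ to $o$ satisfies
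$$\sum_{e\in\text{path}}\frac1{w_e}\le O(\log N)\,R(v,o).$$

The *tree process* is defined as follows. Choose $o$ to minimize $\sum_vR(v,o)$, and draw $w$ once. In each round, activate every edge $e$ independently with probability $\min\{1,pw_e\}$. The marginals are then at most $p$, and we add independent activations to make them exactly $p$.

**Theorem 5.3.** For every $\mathcal G$ and $p$, the tree process is a reversible link process. On it,
$$\operatorname{Reg}_T(\mathrm{RSE})=O\Big(\sum_{k:\Delta_k>0}\frac{\log(NKT)}{\Delta_k}+\frac{\Psi\log N}{p}+N^2+NK\Big).$$
Its network cost is $O(\Psi\log N/p+N^2+NK)$.

### 5.2 Lower Bound

A hidden chain can coordinate all the links and remember an arbitrarily long past. The next theorem shows that, if it is reversible, it still cannot carry a message much faster than the resistance allows.

**Theorem 5.4 (Speed Limit).** For every reversible link process, every nonempty $S\subseteq\mathcal V$ and every agent $i$,
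$$\mathbb E\min\{d(S,i),T\}\ \ge\ \frac12\cdot\frac{R(S,i)\,T}{R(S,i)+pT}.$$
In particular, $\mathbb E\,d(S,i)\ge R(S,i)/(2p)$. The constant $1/2$ cannot be increased.

A single distant agent changes the global means by only $1/N$. To force large regret, we need a constant fraction of the agents to be far, as a set, from the others. Enlarging a set lowers its resistance to the rest of the graph, but a good choice loses only a constant factor.

**Lemma 5.5.** There is a set $S$ with $|S|\ge N/101$ and $\sum_iR(S,i)\ge\Psi/40000$.

**Theorem 5.6.** There is a universal $c>0$ such that the following holds. For every $\mathcal G$ and $p$, every reversible link process, every $T\ge\operatorname{diam}(\mathcal G)/p$ and every policy $\pi$, some noiseless instance whose nonzero gaps are at least $1/101$ has
$$\operatorname{Reg}_T(\pi)\ \ge\ \frac cp\sum_{m=1}^{N-1}\frac1{\lambda_m}.$$
This remains true if the agents know the whole sequence $(\mathcal E_t)$ in advance.

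**Remark 5.7 (Comparison of Regret Bounds).** The E-R process is reversible, so Theorem 5.6 bounds the network part from below in the model of Liu et al. (2025), on every base graph. On the cycle, $\Psi=(N^2-1)/12$, which proves the $\Omega(N^2/p)$ bound that they suggest informally. In general $1/\lambda_{N-1}\le\Psi\le N/\lambda_{N-1}$. Theorem 5.3 concerns a different link process from theirs, with the same expected communication cost.

### 5.3 Memoryless and Unrestricted Links

Any substantial gain over the E-R network requires memory.

**Theorem 5.8.** For every memoryless link process $\mathbb L$, every nonempty $S$ and every $i$,
$$\mathbb E_{\mathbb L}\,d(S,i)\ge(1-1/\mathrm e)\,\mathbb E_{\mathrm{ER}}\,d(S,i),$$
and the constant is best possible. Moreover, $\operatorname{Net}(\mathrm{ER})\le NK+O(\log N)\operatorname{Net}(\mathbb L)$.

Without reversibility, the speed limit fails. Let $\kappa(u,v)$ be the smallest number of edges whose removal separates $u$ from $v$, and let
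$$\Xi=\min_o\sum_{v\ne o}\frac1{\kappa(o,v)}.$$

**Theorem 5.9.** Every link process has $\operatorname{Net}\ge\Xi/(24p)$. Some link process has $\operatorname{Net}\le8\,\Xi/p+O(N^2+NK)$.

**Corollary 5.10.** Let $p\le1/(N^2+NK)$. For each entry $x$ below, the infimum of the network cost over the class lies between $\Omega(x)$ and $O(x\log N)$. For expanders, the constants depend on the degree bound and the expansion.

| Base graph | Memoryless (and E-R) | Reversible | Unrestricted |
|---|---|---|---|
| Complete graph | $1/p$ | $1/p$ | $1/p$ |
| Bounded-degree expander | $N/p$ | $N/p$ | $N/p$ |
| $\sqrt N\times\sqrt N$ grid | $N^{3/2}/p$ | $N\log N/p$ | $N/p$ |
| Cycle | $N^2/p$ | $N^2/p$ | $N/p$ |

## 6 Conclusion and Future Work

At a fixed base graph and link probability, the best achievable regret depends on how the links are correlated in time. Among memoryless links, the E-R network is nearly optimal. Reversible links can reach $\operatorname{tr}L^+/p$ up to a logarithm, and cannot beat it by more than a constant. Unrestricted links are limited by cuts.

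Three questions remain. We do not know whether the factor $\log N$ between Theorems 5.3 and 5.6 is necessary. The additive $N^2$ in our upper bounds is a crude count of hops, so the bounds need not match when $p$ is large. Finally, our upper bounds use unrestricted messages, and it would be useful to attain them with short ones.

## A Auxiliary results

The first lemma relates regret to delays.

**Lemma A.1.** The following hold for every link process.

(a) For every nonempty $S$ and every policy, some noiseless instance with all nonzero gaps equal to $|S|/N$ has
$$\operatorname{Reg}_T\ge\frac{|S|}{2N}\sum_i\mathbb E\min\{d(S,i),T\}.$$
Consequently, $\operatorname{Net}\ge\frac{|S|}{2N}\sum_i\mathbb E\,d(S,i)$.

(b) $\operatorname{Net}\le NK+\frac1N\sum_{i,j}\mathbb E\,d(j,i)$.

*Proof.* (a) For $a\in\{1,2\}$, let instance $a$ have reward $1$ on arm $a$ at the agents of $S$, and reward $0$ everywhere else. Run both instances with the same links and the same internal randomness. By induction on $t$, each agent outside $S_t$ has the same history in both runs after round $t$, even if the links are known in advance. Thus agent $i$ pulls the same arm in both runs in every round $t\le d(S,i)$. That arm has gap $|S|/N$ in at least one of the instances. Average the two regrets.

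(b) Each agent pulls every arm once and floods its rewards. It then plays an arm with the largest total reward over the agents it has heard from. The gap of this arm is at most the fraction of agents it has not heard from. Sum over rounds and use stationarity. ∎

For the E-R process, give the edges i.i.d. geometric lengths with parameter $p$. By memorylessness, $(S_t)_t$ has the law of the growing neighborhoods of $S$ in the resulting shortest-path metric. In particular, the time for a message from $i$ to reach $S$ has the law of $d(S,i)$.

**Lemma A.2.** For the E-R process, let $\gamma=\max_S\frac{|S|}{N^2}\sum_i\mathbb E\,d(S,i)$. Then some vertex $o$ satisfies $\sum_i\mathbb E\,d(i,o)=O(\gamma N\log N)$.

*Proof.* We use the metric representation. Taking $|S|=\lfloor N/2\rfloor$ shows that $\gamma\ge2/9$. Put $s=\lceil32\gamma\rceil$ and $m=\lceil\log_2N\rceil+2$, and let
$$\eta=N^{-2}\sum_{u,v}\mathbb P(d(u,v)\le2ms).$$
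Mark each vertex independently with probability $x$. Let $Z(x,t)$ be the fraction of vertices within distance $t$ of a marked vertex. We need three facts.

1. We have $\mathbb EZ(x/2,t)\ge\frac12\mathbb EZ(x,t)$, by concavity of $x\mapsto1-(1-x)^n$.
2. Conditionally on $Z(x,t)\ge1/8$, the mean of $Z(x,t+s)$ is at least $3/4$. Indeed, a set of density at least $1/8$ has average expected delay at most $8\gamma$ to the agents. Apply the Markov property and Markov's inequality.
3. For $t\le ms$, we have $\operatorname{Var}Z(x,t)\le\eta$. Indeed, if $u$ and $v$ are both within distance $t$ of marked vertices and $d(u,v)>2t$, the two witnessing paths are vertex-disjoint. On a finite product space, the probability that two events occur on disjoint sets of coordinates is at most the product of their probabilities (Reimer, 2000). This applies after truncating the lengths at $t+1$. So the covariance of the two indicators is at most $\mathbb P(d(u,v)\le2t)$.

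Suppose that $\eta\le1/192$. We show by induction that $\mathbb EZ(2^{-j},js)\ge1/2$ for $j\le m$, the case $j=0$ being clear. By fact 1, $\mathbb EZ(2^{-j-1},js)\ge1/4$. By fact 3 and Chebyshev's inequality, this variable is at least $1/8$ with probability at least $2/3$. Fact 2 completes the step. For $j=m$ this is a contradiction, since a marked vertex exists with probability at most $1/4$.

Hence $\eta>1/192$. There is therefore a vertex $o$ for which
$$S=\{v:\mathbb P(d(v,o)\le2ms)\ge1/384\}$$
has at least $N/384$ elements. Restarting every $2ms$ rounds gives $\mathbb E\,d(v,o)\le768ms$ for $v\in S$. A message from $i$ can first reach $S$ and then travel to $o$. By the strong Markov property,
$$\sum_i\mathbb E\,d(i,o)\le\sum_i\mathbb E\,d(S,i)+768msN\le384\gamma N+768msN.\qquad∎$$

## B Omitted details in Section 5

### Proof of Lemma 5.1

We may assume that the expected delays are finite, and we let the algorithm run forever. Draw a separate table of rewards for each phase. Then $\mathcal S_r$ and $M_r$ depend only on the links and on the tables of earlier phases.

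By Hoeffding's inequality, each $z_k$ is within $\epsilon_r$ of $\frac1N\sum_{j\in M_r}\mu_{j,k}$, except with probability $2(NKT)^{-2}$. At most $T$ phases matter, so failures contribute $O(1)$ to the regret. Otherwise $\mu_k-2\epsilon_r\le z_k\le\mu_k+\epsilon_r$. An optimal arm then always survives, and every arm of $\mathcal S_r$ has gap at most $12\epsilon_r$.

Let $\mathcal S_r$ be issued at the end of round $s_r$, with $s_1=0$. Let $d^r_i$ be the delay from $o$ to $i$ counted from $s_r$. Let $Q_r$ be the least $t\ge0$ such that at most $\epsilon_rN/2$ of these delays exceed $t$. Define $Q'_r$ in the same way for the delays to $o$, counted from
$$s'_r=s_r+Q_r+n_r|\mathcal S_r|.$$
Then $s_{r+1}\le s'_r+Q'_r$. Agent $i$ stops using $\mathcal S_r$ after round $s_{r+1}+d_i^{r+1}$, so its regret while using $\mathcal S_r$ is at most
$$n_r\sum_{k\in\mathcal S_r}\Delta_k+12\epsilon_r\big(Q_r+Q'_r+d_i^{r+1}\big).$$
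Summed over $i$ and $r$, the first term is at most $192\sum_{k:\Delta_k>0}\log(NKT)/\Delta_k+12NK$.

For the second term, note that $s_r$ and $s'_r$ are stopping times. Since the rounds are conditionally i.i.d., the delay vectors counted from these times have the same laws as those counted from time $0$. For a fixed vector $(d_i)$, let $q(t)$ be the fraction of entries exceeding $t$. Its quantiles satisfy
$$\sum_r\epsilon_rQ_r=\sum_{t\ge0}\sum_r\epsilon_r\mathbb I\{\epsilon_r<2q(t)\}\le4\sum_{t\ge0}q(t)=\frac4N\sum_id_i.$$
The same holds for $Q'_r$. Taking expectations and summing over agents finishes the proof. ∎

### Proof of Lemma 5.2

Let $J=\lceil\log_2N\rceil+1$. Let $\mathcal W$ be the set of $w\ge0$ such that, with edge lengths $1/w_e$, every $v$ is within distance $2000R(v,o)$ of $o$. We prove the following claim.

> For every probability vector $\ell$ on $\mathcal E$, some $w\in\mathcal W$ has $\sum_e\ell_ew_e\le2J$.

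Given the claim, the convex hull of $\mathcal W$ meets the open convex set $\{w:w_e<3J\text{ for all }e\}$. Otherwise a separating functional would be nonnegative and, once normalized, would contradict the claim. So some finitely supported distribution on $\mathcal W$ has all coordinate means below $3J$. Divide each of its values by $3J$, and set to zero the edges outside a shortest-path tree rooted at $o$. This gives the lemma.

**Nets.** Fix $\ell$ and put $a_e=(\ell_e+1/|\mathcal E|)^{1/2}$, so that $1/N\le a_e\le\sqrt2$. Regard each edge $e$ as a segment of length $a_e$. Let $D$ be the path metric on the resulting space, with open balls $B(v,r)$. Let $\operatorname{vol}$ be the measure with density $a_e$ on edge $e$. Its total mass is $\sum_ea_e^2=2$. Set $r_j=4^j/(2N)$ for $j\ge-2$.

For $0\le j\le J$, scan the vertices with $o$ first and the others in decreasing order of $\operatorname{vol}B(v,r_j)$. Select a vertex if it is at distance at least $2r_j$ from all vertices selected before it. Let $Y_j$ be the selected set, and let $\Pi_j(v)$ be the first selected vertex at distance less than $2r_j$ from $v$. Then $Y_0=\mathcal V$ and $Y_J=\{o\}$. Moreover,
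$$\Pi_j(v)\ne o\ \Longrightarrow\ D(v,o)\ge2r_j\ \text{ and }\ \operatorname{vol}B(\Pi_j(v),r_j)\ge\operatorname{vol}B(v,r_j).\tag{1}$$

**Weights.** Start from $w=0$. For each $0\le j<J$ and $y\in Y_j$, take a shortest path from $y$ to $\Pi_{j+1}(y)$. Its $D$-length is less than $8r_j$. Add $\operatorname{vol}B(y,r_j)/(8r_ja_e)$ to $w_e$ for each of its edges.

This adds at most $\operatorname{vol}B(y,r_j)$ to $\sum_ea_e^2w_e$. The balls at each level are disjoint, so $\sum_e\ell_ew_e\le2J$. In the final weights, the path from $y$ has $\sum_e1/w_e\le64r_j^2/\operatorname{vol}B(y,r_j)$.

**Distances.** Fix $v\ne o$. Set $v_0=v$ and $v_j=\Pi_j(v_{j-1})$. Let $\mathcal J=\{j:v_j\ne o\}$ and $m_j=\operatorname{vol}B(v,r_{j-1})$.

For $j\ge1$ we have $D(v,v_{j-1})\le\sum_{l=1}^{j-1}2r_l\le\frac23r_j$, and hence $B(v,r_{j-1})\subseteq B(v_{j-1},r_j)$. By (1), every $j\in\mathcal J$ satisfies
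$$\operatorname{vol}B(v_j,r_j)\ge m_j\qquad\text{and}\qquad D(v,o)\ge r_{j-1}.$$
Both inequalities are immediate for $j=0$. The route $v_0,v_1,\dots,o$ therefore has
$$\sum_e\frac1{w_e}\le1024\,Q,\qquad\text{where } Q=\sum_{j\in\mathcal J}\frac{r_{j-1}^2}{m_j}.$$

It remains to compare $Q$ with the resistance. Let $h$ be continuous with $h(0)=0$, with slope $r_{j-1}/m_j$ on $(r_{j-2},r_{j-1})$ for $j\in\mathcal J$, and with slope $0$ elsewhere. Put $\phi=h(D(v,\cdot))$. Then $\phi(v)=0$ and $\phi(o)=\frac34Q$. Cauchy–Schwarz on each segment gives
$$\mathcal D(\phi)\le\int|\phi'|^2\,d\!\operatorname{vol}\le\sum_{j\in\mathcal J}\Big(\frac{r_{j-1}}{m_j}\Big)^2m_j=Q.$$
Hence $R(v,o)\ge\frac9{16}Q$. Since $1024\cdot16/9<2000$, we have $w\in\mathcal W$. ∎

### Proof of Theorem 5.3

The chain $\omega_t=(w,\mathcal E_t)$ keeps $w$ and resamples the edges given $w$, so it is stationary and reversible. Following the tree path in either direction gives
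$$\mathbb E[d(v,o)\mid w],\ \mathbb E[d(o,v)\mid w]\ \le\sum_{e\in\text{path}}\Big(1+\frac1{pw_e}\Big)\le N+O(\log N)\frac{R(v,o)}p.$$
By the choice of $o$, we have $\sum_vR(v,o)\le2\Psi$. Lemma 5.1 now gives the regret bound. The bound on the network cost follows from Lemma A.1(b) and $\mathbb E\,d(j,i)\le\mathbb E\,d(j,o)+\mathbb E\,d(o,i)$. ∎

### Proof of Theorem 5.4

Assume $i\notin S$ and write $R=R(S,i)$. Choose $\phi:\mathcal V\to[0,1]$ with $\phi|_S=0$, $\phi(i)=1$ and $\mathcal D(\phi)=1/R$. For an edge $e$, let $e^-\le e^+$ be the values of $\phi$ at its endpoints.

**Step 1: a one-dimensional front.** Define $y_0=0$ and
$$y_t=\max\big(\{y_{t-1}\}\cup\{e^+:\ e\in\mathcal E_t,\ e^-\le y_{t-1}\}\big).$$
By induction, $\phi\le y_t$ on $S_t$. Hence $\tau=\min\{t:y_t=1\}$ is at most $d(S,i)$.

When $y_t>y_{t-1}$, we say that the first edge attaining the maximum, in a fixed order, is *used* in round $t$. Each edge is used at most once. Let $t_e$ be the round in which $e$ is used, or $\infty$ if there is none. A used edge raises the front by at most $e^+-e^-$. Therefore, on $\{\tau<\infty\}$,
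$$\sum_{e:\,t_e\le\tau}(e^+-e^-)\ge1.\tag{2}$$

Let $b_1<\dots<b_m=1$ be the positive values of $\phi$. Define stopping times $\sigma_l=\min\{t:y_t\ge b_l\}$ for $l\le m$, and $\sigma_{m+1}=\tau+1$. They are nondecreasing in $l$. At most one edge with $e^+=b_l$ is used, and for that edge
$$t_e=\sigma_l<\sigma_{l+1}.\tag{3}$$

**Step 2: an energy for the environment.** Let $P$ be the transition operator of $(\omega_t)$ and let $\rho$ be its stationary law. Inner products and norms are those of $L^2(\rho)$. Put $\beta=1-1/T$, with $\beta^\infty=0$, and let
$$U=\sum_{s\ge0}\beta^sP^s=(I-\beta P)^{-1}.$$
By reversibility, $U$ is self-adjoint and positive definite. Also $U1=T\cdot1$.

Let $h_l$, $g_e$ and $u_l$ be the densities, with respect to $\rho$, of the measures that assign to a set $C$ of states the respective values
$$\mathbb E\big[\beta^{\sigma_l-1};\,\omega_{\sigma_l}\in C\big],\qquad\mathbb E\big[\beta^{t_e-1};\,\omega_{t_e}\in C\big],\qquad\mathbb E\sum_{t\ge\sigma_l}\beta^{t-1}\mathbb I\{\omega_t\in C\}.$$
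By stationarity, each value is at most $T\rho(C)$. So the densities exist and lie in $[0,T]$. The strong Markov property and reversibility give $u_l=Uh_l$.

Define $H_l=\langle h_l,Uh_l\rangle$ and $z=\mathbb E\beta^\tau$. Since $u_1\le T$ and $\langle h_1,1\rangle\le1$, we have $H_1\le T$. Since $\langle h_{m+1},1\rangle=z$, splitting $h_{m+1}$ into a constant and an orthogonal part gives $H_{m+1}\ge Tz^2$.

**Step 3: every used edge costs energy.** By (3), almost everywhere,
$$h_l\ge\sum_{e:\,e^+=b_l}g_e\qquad\text{and}\qquad u_l-u_{l+1}\ge\sum_{e:\,e^+=b_l}g_e.$$
The operator $U$ is self-adjoint and all these functions are nonnegative. Hence
$$H_l-H_{l+1}=\langle h_l+h_{l+1},\,u_l-u_{l+1}\rangle\ge\Big\|\sum_{e:\,e^+=b_l}g_e\Big\|^2\ge\sum_{e:\,e^+=b_l}\|g_e\|^2.$$

The function $g_e$ is supported on the states in which $e$ is active, and these have measure $p$. Let $\theta_e=\langle g_e,1\rangle=\mathbb E\beta^{t_e-1}$. Cauchy–Schwarz gives $\|g_e\|^2\ge\theta_e^2/p$. Edges with $e^+=0$ are never used, so summing over $l$ yields
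$$\sum_e\theta_e^2\le pT(1-z^2).\tag{4}$$

**Step 4: conclusion.** By (2), we have $z\le\sum_e\theta_e(e^+-e^-)$. Cauchy–Schwarz and (4) give $z^2\le pT(1-z^2)/R$, that is, $1-z^2\ge R/(R+pT)$. Since $1-\beta^\tau\le\min\{\tau,T\}/T$,
$$\mathbb E\min\{\tau,T\}\ge T(1-z)\ge\frac T2(1-z^2)\ge\frac12\cdot\frac{RT}{R+pT}.$$
Letting $T\to\infty$ gives $\mathbb E\,d(S,i)\ge R/(2p)$.

**Sharpness.** On a path with $n$ edges, activate the odd and even edges alternately, with a uniformly random initial phase. This two-state chain is reversible and has $p=1/2$. The end-to-end delay is at most $n+1$, while $R/(2p)=n$. ∎

### Proof of Lemma 5.5

**Step 1: a centered embedding.** Let $L^+_x$ be column $x$ of $L^+$. Let $c\in\mathbb R^N$ minimize $\sum_x\|L^+_x-c\|$, and put $F_x=L^+_x-c$. The optimality condition provides vectors $u_x$ with
$$\|u_x\|\le1,\qquad F_x=\|F_x\|u_x,\qquad\sum_xu_x=0.$$

The point $c$ lies in the convex hull of the columns, since otherwise projecting onto the hull would reduce all the distances. In particular, its coordinates sum to zero. The vector $LL^+_x$ is negative outside coordinate $x$, so $L^+_x$ attains its maximum at $x$. By symmetry of $L^+$, it follows that $c(x)\le L^+_{xx}$. Thus
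$$F_x(x)\ge0,\qquad\sum_xF_x(x)=\Psi,\qquad\sum_{xy\in\mathcal E}\|F_x-F_y\|^2=\operatorname{tr}(L^+LL^+)=\Psi.\tag{5}$$

**Step 2: a random set.** Let $\xi$ be a standard Gaussian vector. Define
$$\psi_x=\langle\xi,u_x\rangle,\qquad S=\{x:\psi_x\le1\},\qquad\chi_x=\min\{1,(\psi_x-1)_+\}.$$
Let $\Omega$ be the event that $\frac1N\sum_x\psi_x^2\le100$. It has probability at least $0.99$. Since $\sum_x\psi_x=0$, Cantelli's inequality for a uniformly random $x$ gives $|S|\ge N/101$ on $\Omega$.

If $F_x\ne0$, then $\psi_x$ is standard normal, and $\mathbb E[\chi_x\mathbb I_\Omega]\ge\mathbb P(\psi_x\ge2)-0.01\ge0.01$. By (5),
$$\mathbb E\Big[\mathbb I_\Omega\sum_x\chi_xF_x(x)\Big]\ge\Psi/100.\tag{6}$$

**Step 3: test functions.** For each $i$, the function $f_i(x)=\chi_xF_x(i)$ vanishes on $S$. Hence $f_i(i)^2\le R(S,i)\,\mathcal D(f_i)$, and so for every $s>0$,
$$R(S,i)\ge2sf_i(i)-s^2\mathcal D(f_i).\tag{7}$$

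Consider an edge $xy$ with $\|F_y\|\le\|F_x\|$. We have
$$\|\chi_xF_x-\chi_yF_y\|\le\|F_x-F_y\|+|\chi_x-\chi_y|\,\|F_y\|.$$
Moreover, $\mathbb E|\chi_x-\chi_y|^2\le\|u_x-u_y\|^2$, and
$$\|F_y\|^2\|u_x-u_y\|^2\le\|F_x\|\|F_y\|\|u_x-u_y\|^2=\|F_x-F_y\|^2-(\|F_x\|-\|F_y\|)^2.$$
Therefore $\mathbb E\|\chi_xF_x-\chi_yF_y\|^2\le4\|F_x-F_y\|^2$. Summing over edges and using (5) gives $\mathbb E\sum_i\mathcal D(f_i)\le4\Psi$.

Now take $s=1/400$ in (7). Together with (6), this gives
$$\mathbb E\Big[\mathbb I_\Omega\sum_iR(S,i)\Big]\ge\frac{2s\Psi}{100}-4s^2\Psi=\frac\Psi{40000}.$$
Some outcome in $\Omega$ therefore provides the required set. ∎

### Proof of Theorem 5.6

Take $S$ from Lemma 5.5. Since $pT\ge\operatorname{diam}(\mathcal G)\ge R(S,i)$, Theorem 5.4 gives $\mathbb E\min\{d(S,i),T\}\ge R(S,i)/(4p)$ for every $i$. Apply Lemma A.1(a). ∎

### Proof of Theorem 5.8

Fix $i$. For nonempty $S$, let $f(S)=\mathbb E_{\mathrm{ER}}\,d(S,i)$. For $C\subsetneq\mathcal V$, let $c_C$ be the expected number of times $t\ge0$ at which $\{j:d(j,i)\le t\}=C$ under the E-R process. Then
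$$f(S)=\sum_{C:\,C\cap S=\emptyset}c_C.$$
If one round takes $S$ to $S'$, it follows that
$$f(S)-f(S')=\sum_{C:\,C\cap S=\emptyset}c_C\,\mathbb I\{\text{some edge between $S$ and $C$ is active}\}.$$

Suppose that $n$ edges join $S$ and $C$. Under $\mathbb L$, the indicator has mean at most $\min\{1,np\}$. Under the E-R process, its mean is
$$1-(1-p)^n\ge(1-1/\mathrm e)\min\{1,np\}.$$
For $i\notin S$, first-step analysis shows that $f(S)-f(S')$ has mean exactly $1$ under the E-R process. Its mean under $\mathbb L$ is thus at most $\mathrm e/(\mathrm e-1)$. Since the rounds of $\mathbb L$ are independent,
$$f(S)-\mathbb E_{\mathbb L}f(S_t)\le\frac{\mathrm e}{\mathrm e-1}\,\mathbb E_{\mathbb L}\min\{d(S,i),t\}.$$
If $\mathbb E_{\mathbb L}d(S,i)<\infty$, then $f(S_t)\to0$ boundedly, which proves the first claim.

For sharpness, let $i$ be the center of a star, let $S$ be its $n$ leaves, and let $p=1/n$. Activating one uniformly random edge per round gives delay $1$. The expected E-R delay tends to $\mathrm e/(\mathrm e-1)$ as $n\to\infty$.

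Finally, let $\gamma$ and $o$ be as in Lemma A.2. The first claim and Lemma A.1(a) give $\operatorname{Net}(\mathbb L)\ge\frac12(1-1/\mathrm e)\gamma N$. Lemmas A.1(b) and A.2 give
$$\operatorname{Net}(\mathrm{ER})\le NK+2\sum_i\mathbb E_{\mathrm{ER}}\,d(i,o)\le NK+O(\gamma N\log N).\qquad∎$$

### Proof of Theorem 5.9

**Lower bound.** By Gomory and Hu (1961), there is a tree on $\mathcal V$ with the following property. For all $u\ne v$, deleting some edge of the tree path between them splits $\mathcal V$ into a minimum $u$–$v$ cut of $\mathcal G$.

Let $o$ be a centroid of this tree. The components left by deleting $o$ have size at most $N/2$. Merge them into groups for as long as two groups have total size at most $N/2$. At most three groups remain, so one of them, say $W$, has $\sum_{v\in W}1/\kappa(o,v)\ge\Xi/3$.

Let $S=\mathcal V\setminus W$. Each $v\in W$ is separated from $S$ by $\kappa(o,v)$ edges, so a union bound gives $\mathbb P(d(S,v)\le t)\le tp\,\kappa(o,v)$. Hence $\mathbb E\,d(S,v)\ge1/(2p\,\kappa(o,v))$. Since $|S|\ge N/2$, Lemma A.1(a) gives $\operatorname{Net}\ge\Xi/(24p)$.

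**Upper bound.** We use a theorem of Bang-Jensen, Frank and Jackson (1995). In an Eulerian digraph with root $o$, for every $n\ge1$ there are $n$ arc-disjoint arborescences rooted at $o$, not necessarily spanning, such that each $v\neq o$ lies in at least $\min\{n,\kappa_v\}$ of them. Here $\kappa_v$ is the maximum number of arc-disjoint paths from $o$ to $v$.

Apply this to the bidirected version of $\mathcal G$, with $o$ attaining $\Xi$ and $n=\deg(o)$. We obtain trees rooted at $o$ such that each edge lies in at most two of them, and each $v\ne o$ lies in at least $\kappa(o,v)$ of them.

At each time $t\in\mathbb Z$, launch each tree independently with probability $p/4$. A launch activates each tree edge whose deeper endpoint has depth $h$ in rounds $t+N-h$ and $t+N+h$. It thus sweeps the tree toward the root and then away from it. The process is stationary and its marginals are at most $p$. Add independent activations to make them exactly $p$.

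A message travels from $j$ to $i$ by a launch of a tree containing $j$, followed by a launch of a tree containing $i$. Therefore
$$\mathbb E\,d(j,i)\le\frac4{p\,\kappa(o,j)}+\frac4{p\,\kappa(o,i)}+2N+2,$$
with the convention $1/\kappa(o,o)=0$. Apply Lemma A.1(b). ∎

### Proof of Corollary 5.10

Since $\Psi\ge1/2$ and $\Xi\ge1$, the condition on $p$ absorbs the additive terms. The Laplacian spectra of the four graphs give $\Psi\asymp1,\ N,\ N\log N,\ N^2$, respectively. Also $\Xi=1$ on the complete graph, and $\Xi\asymp N$ on graphs of bounded degree. The last two columns now follow from Theorems 5.3, 5.6 and 5.9.

For the upper bounds in the first column, apply Lemma A.1(b) to the E-R process. Expected delays are at most $\operatorname{diam}(\mathcal G)/p$ on any graph. On the complete graph they are at most
$$\sum_{m=1}^{N-1}\Big(1+\frac1{pm(N-m)}\Big)=O\Big(N+\frac{\log N}{Np}\Big).$$

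The lower bounds in the first column follow from the second column, except on the grid. There, let $S$ be the left half, and let $i$ be at hop distance $h\ge1$ from $S$. At most $4^h$ paths of $h$ edges end at $i$. Under the E-R process, each is traversed within $t$ rounds with probability at most $(\mathrm ept/h)^h$. Hence $\mathbb E_{\mathrm{ER}}\,d(S,i)=\Omega(h/p)$. A constant fraction of the agents have $h=\Omega(\sqrt N)$, so Theorem 5.8 and Lemma A.1(a) give $\Omega(N^{3/2}/p)$ for every memoryless process. ∎
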